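\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Env}{\mathcal E}
\newcommand{\Str}{\mathcal S}
\newcommand{\ups}{\upsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Convex Bases for Convex Envelopes:\\ An Exponential Barrier and a Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convenient way to fit a convex surrogate is to fix $p$ convex basis functions and keep their coefficients nonnegative. Convex Relaxation Regression (CoRR) is implemented in this way, and its guarantees require the resulting class to come within a distance $\ups$ of the convex envelope of the objective. We determine how large $p$ must be. In every dimension $n\ge2$, the best basis for the envelopes of functions in the unit ball of the H\"older space $C^s$ has $\log p\asymp\ups^{-n/\max(s,2)}$. This is also the order obtained by listing a $\ups$-net of all the envelopes. For strongly convex targets we find a sharp threshold at $s=(n+3)/2$. Below it, $p$ is exponential in a power of $1/\ups$. Above it, $\mathcal O(\ups^{-n/s}\log(1/\ups))$ basis functions suffice, which is optimal up to the logarithm. This basis is built from hinge functions whose creases are bent at random on several scales.
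\end{abstract}

\section{Introduction}

Fitting a convex function to data requires a model that guarantees convexity. The simplest such model adds an affine function to a nonnegative combination of fixed convex functions. It is linear in its parameters, and convexity costs only a sign constraint. In one dimension it is also efficient: $\mathcal O(\ups^{-1/2})$ equally spaced hinges $(x-b)_+$ fit every $1$-Lipschitz convex function on an interval with mean error $\ups$.

\citet{azar2016} use this model for black-box global optimization. Their method, CoRR, estimates the convex envelope $f_c$ of an objective $f$ by constrained $\ell_1$ regression and then minimizes the estimate. Their error bound depends on the distance $\ups$ from $f_c$ to the model, and their discussion of high dimensions relies on the estimate that $\mathcal O(n/\ups)$ convex basis functions are enough to reach that distance. They experiment with a sign-constrained quadratic basis and suggest exponential or learned bases as improvements.

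Here we ask what the \emph{best possible} basis achieves. How many convex functions must be fixed in advance so that their nonnegative combinations approximate the convex envelope of every smooth function? Counting dimensions gives only a polynomial lower bound. Listing a net of the envelopes gives an exponential upper bound, which looks wasteful because it never combines two basis functions.

Our contributions are as follows. In Thm.~\ref{thm:env} we show that for all $n\ge2$ and every degree of smoothness, the net is optimal up to a constant factor in $\log p$. The obstruction also affects optimization: with infinitely many samples and the ideal value of its constraint parameter, the regression in CoRR can return a point whose error is of order $(\log p)^{-2/n}$ (Cor.~\ref{cor:opt}). We then identify a setting in which small bases do exist. For strongly convex targets, Thm.~\ref{thm:str} shows that the optimal size falls from exponential to nearly that of the best linear space as the smoothness crosses $(n+3)/2$. The basis that achieves this is described in Sec.~\ref{sec:con}. Complete proofs are in Appendix~\ref{sec:proofs}.

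\section{Problem Setup}

We first fix notation, then define the quantity we study and review related work.

\subsection{Preliminaries}

Let $n\ge2$ and $\X=[-1,1]^n$. We write $\|x\|$ for the Euclidean norm, $\B(x,r)$ for an open Euclidean ball, and $q(x)=\|x\|^2/2$. The convex envelope $f_c$ of $f:\X\to\R$ is its largest convex minorant. It is continuous when $f$ is.

For $s=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$, the space $C^s$ consists of the functions whose derivatives up to order $k$ are bounded and whose $k$-th derivatives are $\beta$-H\"older. In particular, $s=2$ means a Lipschitz gradient. The norm of a function on $\X$ is the infimum of the norms of its extensions to $\R^n$. Positive constants $c,C$, including those implied by $\asymp$, may depend on $n$ and on fixed parameters such as $s$. They never depend on the accuracy or on the basis.

\subsection{The Basis Selection Problem}

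A \emph{basis} is a finite set $\D$ of continuous convex functions on $\X$, not necessarily linearly independent. It generates the class
\[
\Hyp(\D)=\Big\{\ell+\sum_{\phi\in\D}\theta_\phi\phi:\ \ell\text{ affine},\ \theta_\phi\ge0\Big\}.
\]
We place no bound on the coefficients or on the Lipschitz constants of the basis functions. For a class $\mathcal G$ of convex functions, let $p(\mathcal G,\ups)$ be the smallest size of a basis with
\[
\inf_{h\in\Hyp(\D)}\E|h(x)-g(x)|\le\ups\qquad\text{for every }g\in\mathcal G,
\]
where $x$ is uniform on $\X$. This is the approachability condition of \citet[Assumption~5]{azar2016}. The population version of their regression is
\begin{equation}\label{eq:corr}
\min_{h\in\Hyp(\D)}\E|h(x)-f(x)|\quad\text{s.t.}\quad\E\,h(x)=\mu .
\end{equation}
They show that it returns $f_c$ when $f_c$ lies in the class and $\mu=\E f_c(x)$.

\subsection{Methods for Representing Convex Functions}

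{\bf Explicit convexity constraints.}~~One can take a linear space and impose convexity on the fitted function directly. Polynomially many parameters then suffice in fixed dimension, for example with polynomials \citep{shvedov1981}. The discretization needs care: convex finite elements on fixed regular meshes are not dense \citep{chone2001}, and \citet{mirebeau2016} studies how many inequalities are needed on a grid. The general formulation of CoRR allows such constraints, and our lower bounds do not apply to them. We count the generators of a cone rather than its dimension or its facets.

{\bf Extremal convex functions.}~~When $n\ge2$, the extreme rays of the cone of convex functions are dense in it \citep{johansen1974,bronshtein1978}. Similarly, indecomposable polytopes obstruct approximation by Minkowski sums \citep{shephard1964}, a theme recently taken up in connection with input convex neural networks \citep{bakaev2026}. These results are the closest precursors of Thm.~\ref{thm:env}. We know of no earlier determination of the number of generators needed at a given accuracy, or of how it depends on smoothness.

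{\bf Mixtures of hinges.}~~Building on \citet{bach2017}, \citet{yang2023} show that every $C^s$ function with $s>(n+3)/2$ is an integral of flat hinges $(\langle a,x\rangle-b)_+$ against a finite \emph{signed} measure. The same index appears in Thm.~\ref{thm:str}. Their representation does not yield our result, because a concave crease cannot be repaired by adding a quadratic. Like Bach, we pass from an integral to a finite sum by approximating zonoids with zonotopes \citep{bourgain1989,talagrand1990}.

\section{Construction}\label{sec:con}

In this section we describe the basis behind our positive result.

\subsection{Overview}

If $\nabla^2y\succeq-I$, then $q+y$ is convex. It is therefore enough to express small smooth perturbations of $q$ as averages of a few such functions $y$. The following lemma does this.

\begin{lemma}\label{lem:key}
Let $(n+3)/2<t\le s$. There are $c_0,C>0$ such that for every $\Lambda\ge2$ there is a set $\A$ of at most $C\Lambda^n\log\Lambda$ smooth functions with the following properties.
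\begin{enumerate}
\item[(a)] Every $y\in\A$ is supported in $(-3,3)^n$ and satisfies $\nabla^2y\succeq-I$.
\item[(b)] Every $g\in C^s$ supported in $[-2,2]^n$ with $\|g\|_{C^t}\le c_0$ is within uniform distance $C\Lambda^{-s}\|g\|_{C^s}$ of $\conv\A$.
\end{enumerate}
\end{lemma}

The proof is in Sec.~\ref{sec:key}. The idea is that a signed mixture of hinges with \emph{bounded} density becomes nonnegative when a constant is added to the density, and this only adds a smooth function. The density at a given hinge is an integral of a filtered copy of $g$ over the crease. This integral can be large if the crease is flat, since the oscillations of $g$ may line up with it. Along a randomly bent crease, we obtain nearly square-root cancellation in arbitrarily high moments, for every $g$.

\subsection{Random Curved Hinges}\label{sec:hinge}

Put $d=n-1$ and $x=(x',x_n)$. Periodic will mean $2\pi$-periodic in each variable. Fix an even, strictly positive Schwartz probability density $\kappa$ on $\R$ whose characteristic function $\widehat\kappa$ vanishes outside $(-1,1)$. To obtain one, square a real even Schwartz function with spectrum in $(-\frac12,\frac12)$, normalize it, and convolve with a Gaussian. Fix also a smooth $\chi:\R^d\to[0,1]$ that is supported in $(-3,3)^d$ and equals $1$ on $[-2,2]^d$. Given an integer $m\ge3$ and a frequency $\lambda\ge30^{2m}$, we proceed in three steps.

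\begin{enumerate}
\item {\bf Choose scales.} Let $K=\lfloor\lambda^{1/(2m)}\rfloor$. For each level $i=0,\dots,m$, divide $[-\pi,\pi]^d$ into $K^{id}$ cubes $Q=z_Q+\ell_Q[-\pi,\pi]^d$, where $\ell_Q=K^{-i}$.
\item {\bf Draw a crease.} For every cube draw $a_Q\in\R^d$ and $b_Q\in\R$, all coordinates independent with density $\kappa$. Define
\[
\Gamma(y)=\sum_Q\chi\Big(\frac{y-z_Q}{\ell_Q}\Big)\big(\ell_Q^2b_Q+\ell_Q\langle a_Q,y-z_Q\rangle\big)
\]
on $[-\pi,\pi]^d$, and extend it periodically.
\item {\bf Form the hinge.} Draw $u$ uniformly from $[-\pi,\pi]^n$, independently of $\Gamma$, and set
\[
U(x)=H_\lambda\big(x_n-u_n-\Gamma(x'-u')\big),\qquad
H_\lambda(\tau)=-\sum_{k\ne0}\frac{e^{-k^2/\lambda^2}}{k^2}\,e^{ik\tau}.
\]
\end{enumerate}
The function $H_\lambda''+1$ is a periodized Gaussian. Thus $H_\lambda$ is a smoothed periodic hinge, with $H_\lambda''\ge-1$, $|H_\lambda'|\le4\pi$ and $|H_\lambda|\le4$. The set $\A$ is obtained from the functions $U$, over all dyadic $\lambda$ and all choices of the last coordinate, by normalizing, smoothing, subsampling and multiplying by a cutoff.

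\section{Theoretical Results}

We now state our bounds on the size of an optimal basis.

\subsection{Assumptions}

We consider two classes of targets. The first is the one that arises in black-box optimization.

\begin{asm}[Smooth objective]
The target lies in $\Env_s=\{f_c:\|f\|_{C^s}\le1\}$, where $s>0$.
\end{asm}

The second keeps the target away from the boundary of the cone of convex functions.

\begin{asm}[Strongly convex target]
The target lies in $\Str_{s,R}=\{f:\|f-q\|_{C^s}\le R,\ f-q/2\text{ convex}\}$, where $s\ge2$ and $R>0$.
\end{asm}

{\bf Remark.}~Our results hold for every $R$. For large $R$, the upper bounds cover, after scaling, any bounded family of uniformly strongly convex $C^s$ functions. For small $R$, the lower bounds apply to functions whose condition number is as close to $1$ as we wish.

\subsection{Bounds on the Size of the Basis}

\subsubsection{Convex Envelopes}

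\begin{theorem}\label{thm:env}
Let $n\ge2$, $s>0$ and $R>0$. As $\ups\to0$,
\[
\log p(\Env_s,\ups)\asymp\ups^{-n/\max(s,2)}\qquad\text{and}\qquad\log p(\Str_{2,R},\ups)\asymp\ups^{-n/2}.
\]
\end{theorem}

{\em Sketch of proof.} We perturb $q$ by $N$ small spherical ripples with random signs. If a convex function is nearly flat in some direction near a ripple, it correlates weakly with that ripple, whatever the sign. If it curves in all directions, its gradient sweeps out volume, and the total available volume is bounded. Curvature of the second kind therefore cannot concentrate on a few ripples. It follows that each basis function is useful for only an $e^{-cN}$ fraction of the sign patterns. \hfill$\square$

\medskip
No finite amount of smoothness brings a sign-constrained basis down to polynomial size. One might hope that a poor fit still locates the minimizer. The next result rules this out at the ideal value of $\mu$.

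\begin{corollary}\label{cor:opt}
For every basis $\D$ of size $p\ge1$ there is a smooth $f$ with $\frac12I\preceq\nabla^2f\preceq2I$ such that Eqn.~\ref{eq:corr}, with $\mu=\E f_c(x)$, has a solution all of whose minimizers $\widehat x$ satisfy
\[
f(\widehat x)-\min_\X f\ge c\,(\log2p)^{-2/n}.
\]
\end{corollary}

\subsubsection{Strongly Convex Targets}

\begin{theorem}\label{thm:str}
Let $n\ge2$ and $R>0$, and let $\ups$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $s>(n+3)/2$, then
\[
c\,\ups^{-n/s}\le p(\Str_{s,R},\ups)\le C\ups^{-n/s}\log(1/\ups).
\]
\item[(b)] If $2\le s\le(n+3)/2$ and $\alpha=(n+3-2s)/s$, then for every fixed $\gamma>0$,
\[
c\,\ups^{-\alpha}\le\log p(\Str_{s,R},\ups)\le C\ups^{-\frac{n}{n-1}\alpha-\gamma}.
\]
\end{enumerate}
Both upper bounds also hold when the error is measured in the uniform norm.
\end{theorem}

{\em Sketch of proof.} The lower bounds use the same ripples with a smaller amplitude. For the upper bound in (a), we subtract the nearest member of a net that does not depend on $\ups$, and apply Lem.~\ref{lem:key} to the difference. For (b), we smooth the target and apply Lem.~\ref{lem:key} separately on small cubes. \hfill$\square$

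\medskip
In the plane, for example, strongly convex $C^3$ functions need about $\ups^{-2/3}$ basis functions. Convex $C^3$ functions need $\exp(\Theta(\ups^{-2/3}))$.

\section{Discussion and Future Work}

We have shown that, in the worst case over smooth objectives, no choice of basis makes sign constraints an efficient way to represent convex envelopes. Small bases exist for targets that are both strongly convex and smoother than $(n+3)/2$. However, a continuous function with a strongly convex envelope equals that envelope, so this favorable case contains no non-convex objective. A general-purpose version of CoRR should therefore allow signed coefficients with explicit convexity constraints, or adapt its basis to the objective.

Several questions remain open. For $2<s<(n+3)/2$, the two exponents in Thm.~\ref{thm:str}b differ by the factor $n/(n-1)$. Thm.~\ref{thm:env} shows that the larger one is correct at $s=2$. At $s=(n+3)/2$ we do not know whether a basis of polynomial size exists. We have not tracked the dependence of the constants on $n$. Finally, Cor.~\ref{cor:opt} does not cover the outer search over $\mu$ in CoRR, which makes further evaluations of $f$.

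\appendix
\section{Proofs}\label{sec:proofs}

We use four standard facts.

\begin{enumerate}
\item[(F1)] On a cube, the unit ball of $C^s$ has a uniform $\varepsilon$-net of size $\exp(C\varepsilon^{-n/s})$ \citep{kolmogorov1959}. The convex functions bounded by $1$ have an $L^1$ $\varepsilon$-net of size $\exp(C\varepsilon^{-n/2})$ \citep{guntuboyina2013}. After changing $C$, any subset of these classes has such a net made of its own members.

\item[(F2)] For $\psi\in C_c^\infty(\R^n)$ and $\lambda\ge1$, let $\psi(D/\lambda)$ be the Fourier multiplier with symbol $\psi(\xi/\lambda)$. Then $\|\psi(D/\lambda)g\|_{C^t}\le C\lambda^{t-s}\|g\|_{C^s}$ for $t\ge s$. If $\psi$ is constant near $0$, then $\|\psi(D/\lambda)g-\psi(0)g\|_\infty\le C\lambda^{-s}\|g\|_{C^s}$. The constants depend on $\psi$ only through its support and bounds on finitely many derivatives.

\item[(F3)] For independent centered random variables, $\E|\sum X_j|^{2m}\le C_m\big[(\sum\E X_j^2)^m+\sum\E|X_j|^{2m}\big]$ \citep{rosenthal1970}.

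\item[(F4)] For every real matrix $A$ with $N\ge2$ columns there are weights $w_i\ge0$, at most $CN\log N$ of them nonzero, such that $\frac23\|Ax\|_{\ell_1}\le\sum_iw_i|(Ax)_i|\le\frac43\|Ax\|_{\ell_1}$ for all $x$ (\citealp{talagrand1990}; in this form, \citealp{cohen2015}).
\end{enumerate}

\subsection{Test Functionals for the Lower Bounds}\label{sec:test}

Fix a nonzero $\zeta\in C_c^\infty(\B(0,1))$. For $L\ge1$ define the ripple and its Laplacian by
\[
g_L(x)=L^{-2}\zeta(x)\cos(L\|x\|^2),\qquad S=\Delta g_L.
\]
In this subsection, constants depend on $L$ only when they carry it as a subscript. Direct differentiation gives $\|g_L\|_{C^2}\le C$ and, uniformly in $x$,
\begin{equation}\label{eq:S}
S(x)=-4\|x\|^2\zeta(x)\cos(L\|x\|^2)+\mathcal O(1/L).
\end{equation}
Hence there are $L_0$ and $c_1>0$ such that $\int S^2\ge c_1$ for all $L\ge L_0$. We assume $L\ge L_0$ from now on. Second derivatives of convex functions are understood as measures.

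\begin{lemma}\label{lem:local}
Let $\phi$ be convex on a neighborhood of the closure of $\B(0,2)$, and let $A=\int_{\B(0,2)}\nabla^2\phi$. Then
\[
\Big|\int S\,\Delta\phi\Big|\le CL^{-1/2}\tr A+C_L\lambda_{\min}(A).
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector for the least eigenvalue $\lambda_{\min}(A)$, and write $x=w+\tau v$ with $w\perp v$. For $j=0,1$ put $I_j(w)=\int S(w+\tau v)\tau^j\,d\tau$. Along this line the phase in Eqn.~\ref{eq:S} is $L\|w\|^2+L\tau^2$. Van der Corput's estimate $|\int a(\tau)e^{iL\tau^2}d\tau|\le CL^{-1/2}\int|a'|$, valid for compactly supported $a$, gives $|I_j|\le CL^{-1/2}$.

Fix $e_0,e_1\in C_c^\infty(-1,1)$ with $\int\tau^je_i\,d\tau=\mathbf 1\{i=j\}$, and set $S_v(x)=I_0(w)e_0(\tau)+I_1(w)e_1(\tau)$. The moments of order $0$ and $1$ of $S-S_v$ vanish on every line parallel to $v$. Integrating twice along these lines gives $S-S_v=\partial_v^2F_v$. Both $S_v$ and $F_v$ are smooth and supported in $\{\|w\|\le1,|\tau|\le1\}\subset\B(0,2)$, and $|\Delta F_v|\le C_L$ uniformly in $v$. Integration by parts yields
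\[
\int S\,\Delta\phi=\int S_v\,\Delta\phi+\int\Delta F_v\;\partial_v^2\phi .
\]
The measures $\Delta\phi$ and $\partial_v^2\phi$ are nonnegative, with masses $\tr A$ and $\lambda_{\min}(A)$ on $\B(0,2)$. The result follows.
\end{proof}

Let $0<\delta\le1/16$, $Z=4\delta\mathbb Z^n\cap\B(0,1/8)$ and $N=|Z|\asymp\delta^{-n}$. Fix a nonnegative $\omega\in C_c^\infty(\B(0,1))$ equal to $1$ on $\B(0,3/4)$. Define the linear functionals
\[
M(\phi)=\int\omega\,\Delta\phi,\qquad T_z(\phi)=\delta^{-n}\int S\Big(\frac{x-z}{\delta}\Big)\Delta\phi(dx)\quad(z\in Z).
\]
They vanish on affine functions, and $M(\phi)\ge0$ when $\phi$ is convex. Write $T(\phi)=(T_z(\phi))_{z\in Z}$.

\begin{lemma}\label{lem:split}
Let $\phi$ be convex on $\X$.
\begin{enumerate}
\item[(a)] $T(\phi)=T'+T''$, where $\|T'\|_{\ell_1}\le CL^{-1/2}NM(\phi)$ and $\|T''\|_{\ell_2}\le C_L\sqrt N\,M(\phi)$.
\item[(b)] $\|T(\phi)\|_{\ell_2}\le C\sqrt{N/\delta}\;M(\phi)$.
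\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_z=\delta^{-n}\int_{\B(z,2\delta)}\nabla^2\phi$. These balls are disjoint and lie in $\B(0,1/4)$, so
\begin{equation}\label{eq:trace}
\sum_z\tr A_z\le CNM(\phi).
\end{equation}
Let $\psi$ be the convolution of $\phi$ with a smooth probability density that is supported in $\B(0,4\delta)$ and is at least $c\delta^{-n}$ on $\B(0,3\delta)$. Then $\psi$ is smooth and convex on $\B(0,3/4)$. It satisfies $\nabla^2\psi\succeq cA_z$ on $\B(z,\delta)$ and $\int_{\B(0,1/2)}\Delta\psi\le M(\phi)$.

Subtract an affine function so that $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $0\le\psi(x)\le\langle x,\nabla\psi(x)\rangle$, and the divergence theorem gives $\int_{\partial\B(0,1/2)}\psi\le M(\phi)/2$. Since $\psi$ is subharmonic, comparison with its Poisson integral gives $\psi\le CM(\phi)$ on $\B(0,1/3)$. By convexity,
\begin{equation}\label{eq:lip}
\|\nabla\psi\|\le CM(\phi)\quad\text{on }\B(0,1/4).
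\end{equation}
The gradient of a smooth convex function is injective on the set where its Hessian is nonsingular. The area formula therefore gives the classical bound on the Monge--Amp\`ere mass,
\[
c\,\delta^n\sum_z\lambda_{\min}(A_z)^n\le\int_{\B(0,1/4)}\det\nabla^2\psi\le\operatorname{vol}\nabla\psi\big(\B(0,1/4)\big)\le CM(\phi)^n .
\]
Because $n\ge2$, H\"older's inequality implies $\sum_z\lambda_{\min}(A_z)^2\le CNM(\phi)^2$. Lem.~\ref{lem:local}, applied to $\delta^{-2}\phi(z+\delta\,\cdot)$, gives
\[
|T_z(\phi)|\le CL^{-1/2}\tr A_z+C_L\lambda_{\min}(A_z).
\]
Splitting each coordinate according to these two terms and using Eqn.~\ref{eq:trace} proves (a).

For (b), the divergence theorem and Eqn.~\ref{eq:lip} give $\tr A_z\le C\delta^{-n}\int_{\B(z,\delta)}\Delta\psi\le CM(\phi)/\delta$. We combine this with $|T_z(\phi)|\le C\tr A_z$ and Eqn.~\ref{eq:trace}.
\end{proof}

For $\sigma\in[-1,1]^Z$ and $0<\eta\le1$, define
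\[
f_\sigma(x)=q(x)+\eta\delta^2\sum_{z\in Z}\sigma_z\,g_L\Big(\frac{x-z}\delta\Big).
\]
The supports of the summands are $2\delta$-separated. Hence
\begin{equation}\label{eq:norm}
\|f_\sigma-q\|_{C^2}\le C\eta,\qquad\|f_\sigma-q\|_{C^s}\le C_L\eta\delta^{2-s}\quad(s\ge2).
\end{equation}
The next lemma separates one of these functions from $\Hyp(\D)$. Its use of random signs is the usual dual form of Maurey's argument \citep{pisier1981}.

\begin{lemma}\label{lem:sep}
Let $\D$ be a basis of size $p\ge1$. Suppose that one of the following holds, for suitable constants:
\[
\text{(i) }L\ge C\eta^{-2}\text{ and }\log2p\le c_L\eta^2N;\qquad
\text{(ii) }\log2p\le c\,\eta^2N\delta;\qquad
\text{(iii) }p\le N/2.
\]
Then there is $\sigma\in[-1,1]^Z$ such that every $h\in\Hyp(\D)$ satisfies
\[
\E|f_\sigma(x)-h(x)|\ge c_L\eta\delta^2,\qquad\int_{\supp\omega}\|\nabla f_\sigma-\nabla h\|\ge c_L\eta\delta .
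\]
\end{lemma}

\begin{proof}
Let $\tau=c_1\eta/(4M(q))$. We first find $\sigma\in[-1,1]^Z$ with $\sum\sigma_z^2\ge N/2$ such that the functional
\[
\Phi(\phi)=N^{-1}\langle\sigma,T(\phi)\rangle-\tau M(\phi)
\]
is nonpositive on $\D$. Given any $p$ vectors $v\in\R^Z$, Hoeffding's inequality and a union bound provide a sign vector with $\langle\sigma,v\rangle\le\|v\|_{\ell_2}\sqrt{2\log2p}$ for all of them.

In case (i), apply this to the vectors $T''$ of Lem.~\ref{lem:split}a. For every $\phi\in\D$ we get
\[
N^{-1}\langle\sigma,T(\phi)\rangle\le\Big(CL^{-1/2}+C_L\sqrt{\log(2p)/N}\Big)M(\phi)\le\tau M(\phi).
\]
In case (ii), apply it to the vectors $T(\phi)$ and use Lem.~\ref{lem:split}b. In case (iii), the orthogonal complement of the vectors $T(\phi)$ has dimension at least $N/2$. We take for $\sigma$ an extreme point of its intersection with $[-1,1]^Z$. At least $N/2$ coordinates of such a point equal $\pm1$.

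By linearity, $\Phi\le0$ on all of $\Hyp(\D)$. Since $\int S=0$, we have $M(f_\sigma)=M(q)$ and $T_z(f_\sigma)=\eta\sigma_z\int S^2$. Therefore $\Phi(f_\sigma-h)\ge c_1\eta/4$. On the other hand, integrating by parts twice or once gives
\[
|\Phi(F)|\le C_L\delta^{-2}\int_\X|F|,\qquad|\Phi(F)|\le C_L\delta^{-1}\int_{\supp\omega}\|\nabla F\|.
\]
Taking $F=f_\sigma-h$ completes the proof.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:env} and Cor.~\ref{cor:opt}}

{\bf Upper bounds.}~~We take for $\D$ a $\ups$-net of the target class. Both classes consist of uniformly bounded convex functions, so (F1) gives $\log p\le C\ups^{-n/2}$. Since $\|f_c-g_c\|_\infty\le\|f-g\|_\infty$, (F1) also gives $\log p(\Env_s,\ups)\le C\ups^{-n/s}$.

{\bf Lower bounds.}~~The first bound in Eqn.~\ref{eq:norm} does not depend on $L$. We can therefore fix $\eta$ so small that $f_\sigma\in\Str_{2,R}$ and $\frac12I\preceq\nabla^2f_\sigma\preceq2I$ for all $L$, $\delta$ and $\sigma$. We then fix $L$ as required in case (i) of Lem.~\ref{lem:sep}. Whenever $\log2p\le c\delta^{-n}$, some $f_\sigma$ is at distance at least $c\delta^2$ from $\Hyp(\D)$. Taking $\delta$ to be a large multiple of $\ups^{1/2}$ proves the claim for $\Str_{2,R}$.

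Let $\bar s=\max(s,2)$. By Eqn.~\ref{eq:norm}, the function $c\delta^{\bar s-2}f_\sigma$ lies in the unit ball of $C^s$. It is convex, so it belongs to $\Env_s$. Since $\Hyp(\D)$ is a cone, its distance from $\Hyp(\D)$ is at least $c\delta^{\bar s}$. Taking $\delta$ to be a large multiple of $\ups^{1/\bar s}$ finishes the proof of Thm.~\ref{thm:env}. \hfill$\square$

\medskip
{\bf Proof of Cor.~\ref{cor:opt}.}~~Keep $\eta$ and $L$ as above, with $R=1$. Take $\delta=c(\log2p)^{-1/n}$ with $c$ so small that case (i) applies, and let $\sigma$ be given by Lem.~\ref{lem:sep}. Let $h_0$ solve Eqn.~\ref{eq:corr} for the objective $f_\sigma$ and $\mu=\E f_\sigma(x)$. A solution exists because $\Hyp(\D)$ is a finitely generated, hence closed, cone that contains the constants.

By Lem.~\ref{lem:sep}, there is a point $x_0\in\supp\omega$ at which $h_0$ is differentiable and $\nabla h_0(x_0)-\nabla f_\sigma(x_0)=be$, where $e$ is a unit vector and $b>a:=c\delta$. We may assume that $a$ is smaller than the distance from $\supp\omega$ to $\partial\X$. Set
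\[
v=\nabla f_\sigma(x_0)+ae,\qquad f=f_\sigma-\langle v,\cdot\rangle,\qquad h=h_0-\langle v,\cdot\rangle .
\]
The class $\Hyp(\D)$ is invariant under adding linear functions, and $f=f_c$. Thus $h$ solves Eqn.~\ref{eq:corr} for $f$ with $\mu=\E f_c(x)$.

We have $\nabla h(x_0)=(b-a)e$ and $\nabla f(x_0)=-ae$. By convexity of $h$, every minimizer $\widehat x$ of $h$ satisfies $\langle e,\widehat x-x_0\rangle\le0$. By convexity of $f$, this implies $f(\widehat x)\ge f(x_0)$. Finally, $\nabla^2f\preceq2I$ gives $f(x_0+ae/2)\le f(x_0)-a^2/4$. \hfill$\square$

\subsection{Proof of Lem.~\ref{lem:key}}\label{sec:key}

We use the notation of Sec.~\ref{sec:hinge}. In this subsection, expectations and $L^r$ norms refer to the random construction, and constants may depend on $m$ but not on $\lambda$.

Call $z_Q+\ell_Q[-1,1]^d$ the \emph{core} of $Q$, and let $\Omega$ be the set of points that lie in a core at every level. Since $K\ge30$, each core of level $i<m$ contains at least $(K/\pi-2)^d\ge(K/4)^d$ cubes of level $i+1$. Hence $|\Omega|\ge2^d4^{-md}$. For a trigonometric polynomial $G$ on $\R^n$, define its integral along the crease by
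\[
X(G)=\int_\Omega G\big(u'+y,\;u_n+\Gamma(y)\big)\,dy .
\]
We call $G$ \emph{admissible} if all its frequencies $(\xi,k)\in\mathbb Z^d\times\mathbb Z$ satisfy $|k|\ge\lambda$. We first show that $X(G)$ is small.

\begin{lemma}\label{lem:mom}
If $G$ is real and admissible, then $\|X(G)\|_{L^{2m}}\le C\lambda^{-d/2+d/(2m)}\|G\|_\infty$.
\end{lemma}

\begin{proof}
By conditioning on $u$, translating and scaling, we may assume that $u=0$ and $\|G\|_\infty=1$. Let $X_Q=\int_{Q\cap\Omega}G(y,\Gamma(y))\,dy$. Fix a level $i\ge1$, and let $\E'$ denote expectation conditional on the variables of all levels less than $i$. Under this conditioning, the variables $X_Q$ of level $i$ are independent.

Let $Q$ have level $i$ and put $\ell=\ell_Q$. For $y\in Q\cap\Omega$, the pair $(a_Q,b_Q)$ enters $\Gamma(y)$ only through $\ell^2b_Q+\ell\langle a_Q,y-z_Q\rangle$. Since $|k|\ell^2\ge\lambda K^{-2m}\ge1$, averaging over $b_Q$ annihilates every term $e^{ik\Gamma(y)}$ in the expansion of $G$. Thus $\E'X_Q=0$.

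For $y,z\in Q\cap\Omega$, averaging over $(a_Q,b_Q)$ annihilates $e^{ik\Gamma(y)+ik'\Gamma(z)}$ unless
\[
\ell^2|k+k'|<1\qquad\text{and}\qquad\ell\,\big\|k(y-z)+(k+k')(z-z_Q)\big\|_\infty<1 .
\]
Since $\|z-z_Q\|_\infty\le\ell$, these conditions force $\|y-z\|_\infty<2/(\ell\lambda)$. So $\E'[G(y,\Gamma(y))G(z,\Gamma(z))]$ vanishes for all other pairs, and it is always at most $1$. It follows that
\[
\E'X_Q^2\le(2\ell)^d\big(4/(\ell\lambda)\big)^d=8^d\lambda^{-d}.
\]

Let $V_i$ be the maximum of $\E|X_Q|^{2m}$ over the cubes of level $i$. We apply (F3) conditionally to the $K^d$ children of a cube and then take expectations. This gives
\[
V_{i-1}\le C\big[(K^d\lambda^{-d})^m+K^dV_i\big].
\]
At the last level, $|X_Q|\le(2K^{-m})^d\le C\lambda^{-d/2}$, so $V_m\le C\lambda^{-md}$. After $m$ steps we obtain $V_0\le CK^{2md}\lambda^{-md}\le C\lambda^{d-md}$.
\end{proof}

Next we show that weighting each hinge by $X(G)$ reproduces $G$, up to an explicit multiplier. Let $a_0,\dots,a_m$ be independent copies of $a_Q$, and let $\varrho$ be the density of $\bar a=\sum_{i=0}^mK^{-i}a_i$. This density is even. It is the convolution of the density of $a_0$ with a law whose first moment is bounded uniformly in $K$. Therefore, uniformly in $\lambda$, each derivative of $\varrho$ is bounded, and $\varrho$ has a positive lower bound on each compact set.

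\begin{lemma}\label{lem:rep}
If $G(x)=e^{i\langle\xi,x'\rangle+ikx_n}$ with $(\xi,k)\in\mathbb Z^n$ and $|k|\ge\lambda$, then
\[
\E[X(G)\,U(x)]=-|\Omega|\,e^{-k^2/\lambda^2}\,|k|^{-n-1}\varrho(\xi/k)\;G(x).
\]
\end{lemma}

\begin{proof}
Average over $u_n$ and substitute $z=x'-u'$. The left side becomes
\begin{equation}\label{eq:rep}
-G(x)\,\frac{e^{-k^2/\lambda^2}}{k^2(2\pi)^d}\int_\Omega\int_{[-\pi,\pi]^d}e^{i\langle\xi,y-z\rangle}\,\E e^{ik(\Gamma(y)-\Gamma(z))}\,dz\,dy .
\end{equation}
We claim that $\E e^{ik(\Gamma(y)-\Gamma(z))}=\E e^{ik\langle\bar a,y-z\rangle}$ on the domain of integration.

If $\|y-z\|_\infty\le K^{-m}$, then at every level $y$ and $z$ lie in the same cube, and its cutoff equals $1$ at both points. The claim then follows from the definition of $\Gamma$.

Otherwise $\|y-z\|_\infty>\lambda^{-1/2}\ge5/\lambda$, and we show that both sides vanish. The right side vanishes on averaging over $a_0$. On the left, the variables $b_Q$ and $a_Q$ of level $0$ have coefficients $k(1-\chi(z))$ and $k(y-\chi(z)z)$. If all these coefficients were smaller than $1$ in absolute value, we would have $\|y-z\|_\infty<(1+\pi)/\lambda$. Hence one of them is at least $1$ in absolute value, and the left side vanishes too.

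After substituting the claim in Eqn.~\ref{eq:rep}, the integrand is supported in $\|y-z\|_\infty\le1/\lambda$, so we may integrate over all $z\in\R^d$. By Fourier inversion, the inner integral equals $(2\pi)^d|k|^{-d}\varrho(\xi/k)$.
\end{proof}

We now combine all frequencies into a single random function.

\begin{lemma}\label{lem:zon}
Let $t>(n+3)/2$. There is a random smooth periodic function $Y$ with $\nabla^2Y\succeq-I$, $|Y|\le4$ and $\E Y=0$ such that every finite signed measure $\nu$ on the torus satisfies
\[
\|\nu\|_*:=\sup\{\nu(g):g\text{ periodic},\ \|g\|_{C^t}\le1\}\le C\,\E|\nu(Y)|.
\]
\end{lemma}

\begin{proof}
{\em Normalization.} Let $W=C\big(1+\max_Q(\|a_Q\|+|b_Q|)\big)^2$ with $C$ large. There are at most $C\lambda^{d/2}$ cubes, so $\E W^r\le C_r\lambda^{d/2}$ for every $r\ge1$. Write $U=H_\lambda(\Psi)$, where $\Psi(x)=x_n-u_n-\Gamma(x'-u')$. At each point, at most one cube per level contributes to $\Gamma$. Hence $\|\nabla\Psi\|^2+4\pi\|\nabla^2\Psi\|\le W$, and
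\[
\nabla^2U=H_\lambda''(\Psi)\,\nabla\Psi\nabla\Psi^{\mathsf T}+H_\lambda'(\Psi)\,\nabla^2\Psi\succeq-WI .
\]
Set $Y_{\lambda,n}=U/W$, and define $Y_{\lambda,j}$ in the same way with $x_j$ in the role of $x_n$. These functions satisfy $\nabla^2Y_{\lambda,j}\succeq-I$ and $|Y_{\lambda,j}|\le4$. Averaging over $u$ gives $\E Y_{\lambda,j}=0$. By the chain rule, the derivatives of $U$ of order $r$ are bounded by $C_r(\lambda W)^r$. Using this for $r\le\lceil t\rceil$ gives the crude bound
\begin{equation}\label{eq:crude}
\|\nu(Y_{\lambda,j})\|_{L^2}\le C\lambda^{t+n}\|\nu\|_* .
\end{equation}

{\em One frequency.} Choose real even $\psi_1,\dots,\psi_n\in C_c^\infty(\R^n)$, with $\psi_j$ supported in $\{w:|w_j|\ge1\}$, such that $\sum_{\lambda\in2^{\mathbb Z}}\sum_j\psi_j(w/\lambda)=1$ for $w\ne0$. Let $g$ be periodic with $\|g\|_{C^t}\le1$, and write
\[
g=g_0+\sum_{\lambda\ge30^{2m}}\sum_{j=1}^ng_{\lambda,j},\qquad g_{\lambda,j}=\psi_j(D/\lambda)g ,
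\]
with $\lambda$ dyadic. The series converges uniformly by (F2), and $g_0$ is a trigonometric polynomial of bounded degree with bounded coefficients. By symmetry it suffices to treat $j=n$. Define
\[
\widetilde\psi(w)=-\frac{\psi_n(w)\,e^{w_n^2}\,|w_n|^{n+1}}{|\Omega|\,\varrho(w'/w_n)},\qquad G=\lambda^{n+1}\widetilde\psi(D/\lambda)g .
\]
The symbol $\widetilde\psi$ is real and even. It has the same support as $\psi_n$, and each of its derivatives is bounded uniformly in $\lambda$. Thus $G$ is real and admissible, and $\|G\|_\infty\le C\lambda^{n+1-t}$ by (F2). Lem.~\ref{lem:rep}, Lem.~\ref{lem:mom} and the Cauchy--Schwarz inequality give
\[
g_{\lambda,n}=\E[X(G)W\,Y_{\lambda,n}],\qquad\|X(G)W\|_{L^m}\le C\lambda^{(n+3)/2-t+d/m}.
\]
By H\"older's inequality and Eqn.~\ref{eq:crude},
\begin{align*}
\nu(g_{\lambda,n})&\le\|X(G)W\|_{L^m}\,\|\nu(Y_{\lambda,n})\|_{L^1}^{1-2/m}\,\|\nu(Y_{\lambda,n})\|_{L^2}^{2/m}\\
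&\le C\lambda^{-\gamma}\big(\E|\nu(Y_{\lambda,n})|\big)^{1-2/m}\|\nu\|_*^{2/m},
\end{align*}
where $\gamma=t-(n+3)/2-(d+2t+2n)/m$. We fix $m\ge3$ so large that $\gamma>0$. Young's inequality then gives, for every $\varepsilon>0$ and every $j$,
\[
\nu(g_{\lambda,j})\le\lambda^{-\gamma}\big(C_\varepsilon\,\E|\nu(Y_{\lambda,j})|+\varepsilon\|\nu\|_*\big).
\]

{\em Summation.} Let $Y_0$ be uniform on the finitely many functions $\pm\cos\langle w,x\rangle/(1+\|w\|^2)$ and $\pm\sin\langle w,x\rangle/(1+\|w\|^2)$, where $w$ ranges over the possible frequencies of $g_0$. Then $\nu(g_0)\le C\,\E|\nu(Y_0)|$. Let $Y$ equal $Y_0$ with probability $1/2$, and otherwise equal $Y_{\lambda,j}$ with probability proportional to $\lambda^{-\gamma}$. For a small fixed $\varepsilon$, summing the bounds above gives
\[
\nu(g)\le C\,\E|\nu(Y)|+\tfrac12\|\nu\|_* .
\]
We take the supremum over $g$. Since $\|\nu\|_*$ is finite, the result follows.
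\end{proof}

{\bf Completing the proof of Lem.~\ref{lem:key}.}~~Let $J$ be convolution with the probability density $\prod_j\Lambda\kappa(\Lambda x_j)$. It maps periodic functions into the space $\mathcal V$ of real trigonometric polynomials of degree at most $\Lambda$ in each variable. The random element $\bar Y=JY$ of $\mathcal V$ still satisfies $\nabla^2\bar Y\succeq-I$, $|\bar Y|\le4$ and $\E\bar Y=0$.

The affine functions $F$ on $\mathcal V$ form a space of dimension at most $C\Lambda^n$. In this finite-dimensional space, the law of large numbers provides a finite sample of $\bar Y$ whose empirical mean of $|F|$ is within a factor $4/3$ of $\E|F(\bar Y)|$ for all $F$. Applying (F4) to this sample, we obtain realizations $y_1,\dots,y_P$ of $\bar Y$ and weights $w_i\ge0$, with $P\le C\Lambda^n\log\Lambda$, such that
\begin{equation}\label{eq:sparse}
\tfrac12\,\E|F(\bar Y)|\le\sum_{i=1}^Pw_i|F(y_i)|\le2\,\E|F(\bar Y)|\qquad\text{for all affine }F.
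\end{equation}
Taking $F=1$ gives $\sum w_i\le2$.

One additional function removes the absolute values. The set of vectors $\E[\tau\bar Y]$, where $\tau$ ranges over the random variables with $|\tau|\le1$, is compact and convex. Its support function is $\nu\mapsto\E|\nu(\bar Y)|$. By Eqn.~\ref{eq:sparse}, we therefore have $\sum w_iy_i=2\E[\tau\bar Y]$ for some such $\tau$. Put
\[
y_0=-\frac14\sum_{i=1}^Pw_iy_i=\E\Big[\frac{1-\tau}2\,\bar Y\Big].
\]
The last expression shows that $\nabla^2y_0\succeq-I$ and $|y_0|\le4$. For every linear functional $\nu$ on $\mathcal V$,
\begin{equation}\label{eq:oneside}
\tfrac12\,\E|\nu(\bar Y)|\le\sum_{i=1}^Pw_i|\nu(y_i)|=2\sum_{i=1}^Pw_i\,\nu(y_i)_++4\nu(y_0)\le8\max_{0\le i\le P}\nu(y_i)_+ .
\end{equation}

Now let $g$ be supported in $[-2,2]^n$, and extend it periodically from $[-\pi,\pi]^n$. Let $\psi_0$ be a smooth even cutoff that equals $1$ near $0$ and is supported where $\prod_j\widehat\kappa(\xi_j)>1/2$. Put $\psi(\xi)=\psi_0(\xi)/\prod_j\widehat\kappa(\xi_j)$ and $\widetilde g=\psi(D/\Lambda)g$. Then $J\widetilde g=\psi_0(D/\Lambda)g$, and (F2) gives
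\[
\|\widetilde g\|_{C^t}\le C\|g\|_{C^t},\qquad\|g-J\widetilde g\|_\infty\le C\Lambda^{-s}\|g\|_{C^s}.
\]
Apply Lem.~\ref{lem:zon} to the measure $\nu\circ J$ and use Eqn.~\ref{eq:oneside}. This shows that $\nu(J\widetilde g)\le C\|g\|_{C^t}\max_i\nu(y_i)_+$ for every linear functional $\nu$ on $\mathcal V$. By separation,
\[
J\widetilde g\in C\|g\|_{C^t}\conv\{0,y_0,\dots,y_P\}.
\]

Finally, periodicity and $\nabla^2y_i\succeq-I$ imply $|\partial_jy_i|\le2\pi$. Let $\chi_n:\R^n\to[0,1]$ be smooth, supported in $(-3,3)^n$ and equal to $1$ on $[-2,2]^n$. The product rule gives $\nabla^2(\chi_ny_i)\succeq-C_1I$. Multiplying the periodic extension of $g$ by $\chi_n$ recovers $g$. Hence $\A=\{0\}\cup\{\chi_ny_i/C_1:0\le i\le P\}$ has both required properties when $c_0$ is small enough. \hfill$\square$

\subsection{Proof of Thm.~\ref{thm:str}}

{\bf Lower bounds.}~~In Sec.~\ref{sec:test}, take $L=L_0$ and $\eta=c\delta^{s-2}$. For small $c$, Eqn.~\ref{eq:norm} shows that every $f_\sigma$ lies in $\Str_{s,R}$. Let $\delta$ be a sufficiently large multiple of $\ups^{1/s}$, so that the error $c_L\eta\delta^2$ in Lem.~\ref{lem:sep} exceeds $\ups$. A basis of accuracy $\ups$ must then violate both (ii) and (iii). This means that
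\[
\log2p\ge c\,\delta^{2(s-2)-n+1}\asymp\ups^{-(n+3-2s)/s}\qquad\text{and}\qquad p\ge N/2\asymp\ups^{-n/s},
\]
which gives both lower bounds.

For the upper bounds it is enough to reach uniform error $C\ups$. We extend each $f\in\Str_{s,R}$ to a function supported in $[-2,2]^n$ with $\|f\|_{C^s}\le C$. The extension need not be convex outside $\X$.

{\bf Upper bound in (a).}~~Fix $t$ with $(n+3)/2<t<s$, and let $\A$ be given by Lem.~\ref{lem:key} with $\Lambda=\ups^{-1/s}$. The extensions form a precompact subset of $C^t$. Choose among them a finite $(c_0/2)$-net $\mathcal N$ in that norm, which does not depend on $\ups$. The functions in
\[
\D=\{f^0-q/2:f^0\in\mathcal N\}\cup\{q+y:y\in\A\}
\]
are convex on $\X$, and $|\D|\le C\ups^{-n/s}\log(1/\ups)$. Given $f$, choose $f^0\in\mathcal N$ with $\|2(f-f^0)\|_{C^t}\le c_0$. By Lem.~\ref{lem:key}, $2(f-f^0)$ is within $C\ups$ of a convex combination $\sum_y\theta_yy$. Hence $f$ is within $C\ups$ of
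\[
(f^0-q/2)+\tfrac12\sum_y\theta_y(q+y)\in\Hyp(\D).
\]

{\bf Upper bound in (b).}~~Fix $t>(n+3)/2$. Let $\A$ be given by Lem.~\ref{lem:key} with both smoothness indices equal to $t$ and with $\Lambda=1/\ups$. Put $\delta=\ups^{1/s}$. By (F2), each $f$ has a smoothing $f_\delta$ with $\|f-f_\delta\|_\infty\le C\ups$ and $\|f_\delta\|_{C^t}\le C\delta^{s-t}$. Define $r$ by $\delta^{s-t}r^{t-2}=c_2$, where $c_2$ is a small constant chosen below. For small $\ups$ we have $r\le1/2$.

By (F1), there is a set $\mathcal N\subset\Str_{s,R}$ with $\log|\mathcal N|\le Cr^{-n}$ such that for each $f$, some $f^0\in\mathcal N$ makes $g=f_\delta-f^0_\delta$ satisfy
\[
|g|\le\delta^{s-t}r^t=c_2r^2\quad\text{on }[-2,2]^n.
\]
Take a smooth $\vartheta$ supported in $[-1,1]^n$ with $\sum_{z\in\mathbb Z^n}\vartheta(\cdot-z)=1$. For the $\mathcal O(r^{-n})$ integer points with $\|z\|_\infty\le1+1/r$, put $g_z(x)=r^{-2}\vartheta(x)\,g(r(x+z))$. Then
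\[
g(x)=\sum_zr^2g_z(x/r-z)\quad\text{on }\X .
\]
On $[-1,1]^n$, the function $r^{-2}g(r(\cdot+z))$ is bounded by $c_2$, and its highest-order $C^t$ seminorm is at most $Cr^{t-2}\delta^{s-t}=Cc_2$. Interpolation bounds the intermediate derivatives, so $\|g_z\|_{C^t}\le Cc_2$. We choose $c_2$ so that $2\cdot6^n\|g_z\|_{C^t}\le c_0$. Then each $2\cdot6^ng_z$ is within $C\ups$ of $\conv\A$.

Let $\D$ consist of the functions $f^0-q/2$ for $f^0\in\mathcal N$, together with all functions
\begin{equation}\label{eq:prod}
q(x)+6^{-n}\sum_zr^2y_z(x/r-z),\qquad y_z\in\A .
\end{equation}
Each point lies in at most $6^n$ of the cubes $r(z+(-3,3)^n)$. Hence these functions are convex, and the local errors add up to at most $C\ups$. A sum of convex hulls is the convex hull of the sums, so $q+2g$ is within $C\ups$ of the convex hull of the functions in Eqn.~\ref{eq:prod}. On $\X$ we have
\[
f=(f^0-q/2)+\tfrac12(q+2g)+\mathcal O(\ups),
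\]
so $\D$ has accuracy $C\ups$. Its size satisfies
\[
\log|\D|\le Cr^{-n}\log(1/\ups)\le C\ups^{-\frac{n(t-s)}{s(t-2)}}\log(1/\ups).
\]
As $t$ decreases to $(n+3)/2$, the exponent $n(t-s)/(s(t-2))$ tends to $n\alpha/(n-1)$. Choosing $t$ close enough to $(n+3)/2$ completes the proof. \hfill$\square$

\end{document}
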